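# Field Lines Are Nearly Optimal: the Sharp Transport Cost of Electrostatic Field Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Electrostatic Field Matching (EFM) transfers one distribution to another along the field lines of a capacitor. Its theory guarantees the output distribution, but not which output is paired with which input. We prove that the pairing is an approximately optimal transport plan, for all compactly supported distributions. Let $d$ be the distance between charges. For every cost $d^\alpha$ with $0<\alpha<1$, the EFM plan is within a factor $Ck^{\alpha/2}/(\alpha(1-\alpha))$ of the optimum, where $C$ is an absolute constant and $k$ is an effective dimension of the data. The number $k$ is at most the ambient dimension and is $O(\log n)$ for $n$ points in any dimension. For the earth mover's cost, the factor is $\sqrt k$ times a logarithm. We construct examples which attain these bounds up to an absolute constant, uniformly for $\frac12\le\alpha\le1$. Straight-line flow matching has no such guarantee, even with reflow or minibatch couplings.

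## 1. Introduction

A method for **data-to-data** translation has two jobs. Its outputs must follow the target distribution, and each output must resemble its input. Optimal transport (OT) makes the second requirement precise: the expected cost of moving an input to its output should be as small as possible.

**Flow Matching** (FM; Lipman et al., 2023; Liu et al., 2023) and **diffusion models** do the first job, but their maps are in general not optimal (Lavenant & Santambrogio, 2022). Repeated rectification (reflow) and minibatch couplings (Pooladian et al., 2023; Tong et al., 2024) do not in general restore optimality (Hertrich et al., 2025).

**Electrostatic Field Matching** (Kolesov et al., 2025), which builds on Poisson flow models (Xu et al., 2022; 2023), treats the two distributions as opposite charges. Its authors show that the field lines produce the target distribution. They also report that FM sometimes fails to carry over the shape and color of a digit, in a comparison with their own method. Later work generalizes the interaction (Manukhov et al., 2025) and shows that EFM can reverse orientation, which no conditional flow can do (Shlenskii et al., 2026).

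None of these results bounds the cost of the EFM plan. A good bound may even seem unlikely, since each charge creates its field without reference to any other charge, coupling or cost.

**Contributions.** We determine how close the EFM plan is to optimal transport.

1. One inequality compares EFM with every coupling, for every concave cost (Theorem 3.2). It needs no densities, convexity or smoothness, and it does not involve the ambient dimension.
2. A matching lower bound (Theorem 3.3) shows that the worst-case approximation ratio for the cost $d^\alpha$ has order $k^{\alpha/2}/(1-\alpha)$ when $\frac12\le\alpha<1$. The ratio is unbounded for $\alpha\ge1$, but only logarithmically at $\alpha=1$ (Corollary 3.4).
3. Two elementary examples show that the guarantee fails for straight-line FM and, in dimension one, for every field whose lines only move forward (§4).

## 2. Background and Related Works

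Throughout, $C$ denotes an absolute constant which may change between occurrences. We write $g_t$ for the density of $\mathcal N(0,t^2I)$, in the dimension indicated by its argument.

### 2.1. Basic physics

Let $\mathbb P,\mathbb Q$ be compactly supported probability measures on $\mathbb R^D$, $D\ge1$, and let $L>0$. Points of the extended space are $\tilde x=(x,z)\in\mathbb R^{D+1}$. The charge $\mathbb P$ lies on the plate $z=0$ and the charge $-\mathbb Q$ on the plate $z=L$.

**The field of a point charge.** Let $S_D$ be the area of the unit sphere in $\mathbb R^{D+1}$. A unit charge at $\tilde a$ creates the field

$$
\mathbf E_{\tilde a}(\tilde x)=\frac{\tilde x-\tilde a}{S_D|\tilde x-\tilde a|^{D+1}}=\int_0^\infty\frac{\tilde x-\tilde a}{t}\,g_t(\tilde x-\tilde a)\,dt. \tag{1}
$$

The second equality is a Gamma integral. It describes the field as the current of rays $t\mapsto\tilde a+t\tilde\xi$ with a standard Gaussian $\tilde\xi$.

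**The superposition principle.** For *every* coupling $\pi$ of $\mathbb P$ and $\mathbb Q$, the total field is

$$
\mathbf E=\int\big(\mathbf E_{(a,0)}-\mathbf E_{(b,L)}\big)\,d\pi(a,b). \tag{2}
$$

**Field lines.** Away from the charges, $\operatorname{div}\mathbf E=0$ and $\mathbf E=-\nabla\varphi$. A field line solves $d\tilde x/d\tau=\mathbf E(\tilde x)$, so the potential $\varphi$ decreases along it. Families of lines are weighted by their flux, as made precise in Appendix A.

### 2.2. Electrostatic Field Matching

Let $K_h$ be the Poisson kernel on $\mathbb R^D$ at height $h$. Define the signed measures

$$
\beta_0=\tfrac12(\mathbb P-K_L*\mathbb Q),\qquad \beta_L=\tfrac12(K_L*\mathbb P-\mathbb Q),
$$

and denote their positive and negative parts by superscripts $\pm$. The sampler starts at $(X,0)$, with $X\sim\mathbb P$, and takes three steps.

1. With probability $d\beta_0^+/d\mathbb P$, it follows a line in $z<0$ back to the first plate.
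2. It follows a line in $0<z<L$ to the second plate.
3. With probability $d\beta_L^+/d(\mathbb Q+\beta_L)$, it follows a line in $z>L$ back to the second plate.

The probabilities are evaluated at the current point. If several lines leave that point, one is drawn according to flux. We denote the final point by $(Y,L)$ and call the law of $(X,Y)$ the **EFM plan**.

For smooth densities, this is the stochastic map of Kolesov et al. (2025), whose theorem states that $Y\sim\mathbb Q$. Appendix A proves this for arbitrary $\mathbb P,\mathbb Q$, since we also need singular measures.

### 2.3. Approximate optimal transport

Bounding the mean length of field lines by $\int|\mathbf E|$ is a known device from gravitational allocation (Holden et al., 2018; see also Chatterjee et al., 2010). That literature concerns random points and a uniform background.

Transport with concave costs was developed by Gangbo & McCann (1996). Its *value* is comparable to multiscale norms of $\mathbb P-\mathbb Q$ (Shirdhonkar & Jacobs, 2008; Leeb & Coifman, 2016). This is dual to the description of Hölder functions by their Poisson integrals (Stein, 1970, Chapter V), and our height-dependent weight follows that tradition.

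Approximate *plans* can be built from random hierarchical partitions (Charikar, 2002; Indyk & Thaper, 2003). The closest quantitative result is due to Li & Anantharam (2019). They show that the best simultaneous coupling of all distributions on $\mathbb R^D$ has ratio $\Theta(D^{\alpha/2})$ for fixed $\alpha<1$. These schemes are designed for the purpose. We show that unmodified Coulomb field lines achieve the same order, with an effective dimension in place of $D$.

## 3. The Transport Cost of EFM

We explain the mechanism in §3.1, state the theorems in §3.2, and relate them to inference in §3.3.

### 3.1. Intuitive explanation

By (2), we may split the field into dipoles according to the optimal coupling, although EFM never computes that coupling. If the cost of the field lines is bounded by a seminorm of $\mathbf E$, the triangle inequality then reduces the problem to one dipole.

Two ideas produce such a seminorm. First, a line at height $z$ has already traveled at least $|z|$. Under a concave cost, further motion at that height is therefore cheap. This is where the extra coordinate is used.

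Second, in high dimension a line makes a long excursion in directions which contain no data. We measure its motion only after applying a denoising map that fixes every data point. This removes the ambient dimension.

### 3.2. Formal theoretical justification

**Definition 3.1 (Effective dimension).** For a compact set $S\subset\mathbb R^D$, let $k(S)$ be the smallest $k\ge1$ such that

$$
\mathbb E\,\sup_{y\in S}\big(2t\,\xi\cdot(y-a)-|y-a|^2\big)\le kt^2\qquad\text{for all }a\in S,\ t>0, \tag{3}
$$

where $\xi\sim\mathcal N(0,I_D)$.

This is a version, for general sets, of the statistical dimension of a cone (Amelunxen et al., 2014). By Lemma B.1:

- $k(S)\le s$ if $S$ lies in an affine subspace of dimension $s\ge1$.
- $k(S)\le C\kappa$ if every ball in $S$ is covered by $e^\kappa$ balls of half the radius, where $\kappa\ge1$.
- $k(S)\le C\log n$ if $S$ has $n\ge2$ points.

The distance between a source charge and a target charge is

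$$
d(x,y)=\sqrt{|x-y|^2+L^2}.
$$

A *concave cost* is a continuous, concave, nondecreasing function $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$. We associate with it the function

$$
c^*(r)=\int_0^\infty\min\Big(1,\frac rs\Big)\frac{c(s)}{s}\,ds.
$$

**Theorem 3.2 (Field lines are nearly optimal).** *Let $(X,Y)$ follow the EFM plan, and let $k\ge k(\operatorname{supp}\mathbb P\cup\operatorname{supp}\mathbb Q)$. For every concave cost $c$ and every coupling $\pi$ of $\mathbb P$ and $\mathbb Q$,*

$$
\mathbb E\,c\big(d(X,Y)\big)\le C\int c^*\big(\sqrt k\,d(a,b)\big)\,d\pi(a,b). \tag{4}
$$

The EFM plan does not depend on $c$, so a single plan satisfies all these bounds. The proof is in Appendix B.

Let $R$ be the maximum of $d$ on $\operatorname{supp}\mathbb P\times\operatorname{supp}\mathbb Q$. The next theorem shows that the worst case already occurs when the target is a translate of the source.

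**Theorem 3.3 (Matching lower bound).** *There are absolute constants $c_0>0$ and $m_0$ with the following property. For all integers $k\ge2$ and $D\ge k+m_0$, there are finitely supported $\mathbb P,\mathbb Q$ in a $k$-dimensional subspace of $\mathbb R^D$, with $R$ arbitrarily large, such that $\mathbb Q$ is a translate of $\mathbb P$ by a unit vector and, for every $0<L\le c_0$,*

$$
\Pr\big(|X-Y|\ge r\big)\ge c_0\frac{\sqrt k}{r}\qquad\text{whenever }\sqrt k\le r\le c_0R. \tag{5}
$$

The proof is in Appendix C. To combine the two theorems, write

$$
\mathrm{OT}_\alpha=\min_\pi\int d^\alpha\,d\pi,\qquad W=\mathrm{OT}_1.
$$

**Corollary 3.4 (The approximation ratio).** *Under the assumptions of Theorem 3.2,*

$$
\mathbb E\,d(X,Y)^\alpha\le\frac{Ck^{\alpha/2}}{\alpha(1-\alpha)}\,\mathrm{OT}_\alpha\qquad(0<\alpha<1), \tag{6}
$$

$$
\mathbb E\,d(X,Y)\le C\sqrt k\,W\Big(1+\log_+\frac{R}{\sqrt k\,W}\Big), \tag{7}
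$$

$$
\Pr\big(d(X,Y)\ge u\sqrt k\,W\big)\le C\,\frac{1+\log u}{u}\qquad(u\ge1). \tag{8}
$$

*Conversely, fix integers $k\ge2$ and $D\ge k+m_0$. Take the supremum of $\mathbb E\,d(X,Y)^\alpha/\mathrm{OT}_\alpha$ over all $L$ and all pairs of effective dimension at most $k$. It is at least $k^{\alpha/2}/(C(1-\alpha))$ for $\alpha<1$, and it is infinite for $\alpha\ge1$. The bound (7) is also attained up to an absolute constant.*

### 3.3. Consequences for inference

**Choosing $L$.** Let $W_1$ be the usual earth mover's distance between $\mathbb P$ and $\mathbb Q$ in $\mathbb R^D$. Then $W\le W_1+L$. Hence, whenever $L\le W_1$, the median displacement is at most $C\sqrt k\,W_1$ by (8). Likewise, (6) gives a guarantee for the cost $|x-y|^\alpha$ once $L^\alpha$ is at most the optimal value of that cost.

**Finite datasets.** The theorem applies directly to empirical measures. For $n$ charges in any dimension and fixed $\alpha<1$, the field lines solve the transport problem within a factor $O((\log n)^{\alpha/2})$.

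**The forward-only sampler.** The implementation of Kolesov et al. (2025) performs only step 2 of §2.2. Its output need not have law $\mathbb Q$. With the exact field, it nevertheless satisfies (4) with $k=D$; see Remark B.5.

## 4. Illustrations

### 4.1. Straight-line flow matching

Let $0<\varepsilon\le1/10$. In the plane, let $\mathbb P$ be uniform on the two discs of radius $\varepsilon/10$ centered at $\pm e_1$. Let $\mathbb Q$ be uniform on the discs of the same radius centered at $\pm(e_1+\varepsilon e_2)$. With $L=\varepsilon$, inequality (7) shows that EFM moves a point by $O(\varepsilon\log(1/\varepsilon))$ on average.

Now train FM on a coupling which pairs opposite sides with probability $p$. At time $t$, the linear interpolant is supported in four discs of radius $\varepsilon/10$, with centers

$$
\pm(e_1+t\varepsilon e_2),\qquad \pm\big((2t-1)e_1+t\varepsilon e_2\big).
$$

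The last two discs carry mass $p$ and never meet each other. For $t\le\frac12$, each of them can meet only the disc on its starting side. For $t\ge\frac12$, it can meet only the disc on its final side.

Any continuous process with these marginals therefore changes sides with probability at least $p$, and its mean displacement is at least $p$. The independent coupling has $p=\frac12$, and reflow cannot reduce $p$. A minibatch matching of size $B$ has $p\ge4^{-B}$, because the two batches may lie entirely on opposite sides.

For all these methods, the approximation ratio for $W_1$ thus has order at least $1/\varepsilon$. The mechanism is the disconnected-support obstruction studied by Hertrich et al. (2025).

### 4.2. The lines outside the capacitor

Let $D=1$, and let $\mathbb P,\mathbb Q$ be uniform on $[0,1]$ and $[\varepsilon,1+\varepsilon]$. Lines which do not cross and always advance in $z$ preserve order. If they transfer $\mathbb P$ to $\mathbb Q$, they must shift every point, at cost at least $\varepsilon^\alpha$.

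Moving only $[0,\varepsilon]$ is much cheaper. For $\alpha<1$ and $L=\varepsilon^{1/\alpha}$, it gives $\mathrm{OT}_\alpha\le3\varepsilon$. By (6), the cost of EFM is $O_\alpha(\varepsilon)$. So in dimension one the guarantee depends on the lines outside the capacitor, which forward-only variants remove.

## 5. Limitations

**Exact fields.** The theorems concern the exact field of the given measures. They do not control neural approximation, minibatch normalization or numerical integration, and we report no experiments.

**Convex costs.** There is no bounded approximation ratio for the quadratic cost. By Theorem 3.3, this is a property of EFM itself.

**Remaining gaps.** The upper and lower bounds for power costs differ by a factor $1/\alpha$ as $\alpha\to0$. The tail bounds (5) and (8) differ by a logarithm. The lower bound requires $m_0$ spare coordinates, and we have not optimized any constants.

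## Appendix A. Properties of the field lines

Let $\Omega$ be one of the regions $z<0$, $0<z<L$ and $z>L$. A *line* is a maximal nonconstant solution of $d\tilde x/d\tau=\mathbf E(\tilde x)$ in $\Omega$, up to a shift of time.

**Lemma A.1 (The flux measure).** *There is a $\sigma$-finite measure $\mathfrak m_\Omega$ on lines such that*

$$
\int\!\!\int f(\gamma(\tau))\,d\tau\,d\mathfrak m_\Omega(\gamma)=\int_{\Omega\cap\{\mathbf E\ne0\}}f\,d\tilde x \tag{9}
$$

*for every Borel $f\ge0$. For every Borel subset $B$ of a smooth hypersurface in $\Omega$ with unit normal $\mathbf n$,*

$$
\int\#(\gamma\cap B)\,d\mathfrak m_\Omega(\gamma)=\int_B|\mathbf E\cdot\mathbf n|\,dS. \tag{10}
$$

*In particular, almost every line meets a given hypersurface only transversally.*

*Proof.* The potential decreases strictly along a line. Enumerate the rationals, and represent each line by its point on the level set of $\varphi$ at the first rational in its range. This gives a Borel cross-section, which we equip with the measure $|\mathbf E|\,dS$.

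Since the flow preserves volume, the map which flows a point of a hypersurface for time $\tau$ has Jacobian $|\mathbf E\cdot\mathbf n|$. On the cross-section, this map is a bijection onto $\Omega\cap\{\mathbf E\ne0\}$. This proves (9).

For (10), choose $f>0$ with integral one along each line, for example by normalizing $|\mathbf E|^2e^{-\varphi^2}$. Let $\gamma_{\tilde x}$ be the line through $\tilde x$. The area formula for the flow out of $B$ gives

$$
\int_B|\mathbf E\cdot\mathbf n|\,dS=\int f(\tilde x)\,\#(\gamma_{\tilde x}\cap B)\,d\tilde x.
$$

Now apply (9). ∎

**Lemma A.2 (Start and end points).** *Almost every line has finite length and both endpoints on the plates. Under $\mathfrak m_\Omega$, the endpoints are distributed as follows.*

| Region | Start | End |
|---|---|---|
| $z<0$ | $\beta_0^+$ | $\beta_0^-$ |
| $0<z<L$ | $\mathbb P-\beta_0$ | $\mathbb Q+\beta_L$ |
| $z>L$ | $\beta_L^+$ | $\beta_L^-$ |

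*Proof.* The field is locally integrable on $\mathbb R^{D+1}$. By neutrality, it is $O(|\tilde x|^{-D-1})$ at infinity, so its absolute flux through the sphere of radius $r$ is $O(1/r)$. An unbounded line meets all large spheres. By (10) and Fatou's lemma, such lines form a null set.

Apply (9) with $f=|\mathbf E|$ and with $f=1$ on a ball. It follows that almost every line has finite length and finite duration. It therefore has two endpoints, which lie on $\partial\Omega$ by maximality.

The vertical field of a unit charge at $(a,0)$ is $\frac12\operatorname{sign}(z)K_{|z|}(x-a)$. Between the plates,

$$
E_z=\tfrac12(K_z*\mathbb P+K_{L-z}*\mathbb Q)>0.
$$

Thus almost every line crosses each horizontal level once, with crossing density $E_z$. Letting $z\to0$ and $z\to L$ gives the second row.

For $h>0$, the semigroup property gives $E_z(\cdot,-h)=-K_h*\beta_0$. By (10), the lines reaching depth $h$ have mass at most $\int(K_h*\beta_0)_+\le\beta_0^+(\mathbb R^D)$. Letting $h\to0$, we get the same bound for all lines in $z<0$.

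For $f\in C_c^\infty(\mathbb R^{D+1})$, formula (9) and the divergence theorem give

$$
\int\big(f(\text{end})-f(\text{start})\big)\,d\mathfrak m_\Omega=\int_{z<0}\nabla f\cdot\mathbf E\,d\tilde x=-\int f(x,0)\,d\beta_0(x).
$$

So the start measure minus the end measure equals $\beta_0$. The mass bound and the minimality of the Jordan decomposition give the first row. The third row follows in the same way from $E_z(\cdot,L+h)=K_h*\beta_L$. ∎

**Corollary A.3.** *The sampler of §2.2 is well defined, and $Y\sim\mathbb Q$. The part of its trajectory in each region has the subprobability law $\mathfrak m_\Omega$.*

*Proof.* We have $\beta_0^+\le\mathbb P$ and $\beta_L^+\le\mathbb Q+\beta_L$, so the probabilities are valid. After the three steps, the position has law $\mathbb P-\beta_0$, then $\mathbb Q+\beta_L$, then $\mathbb Q$. In each step, the mass which enters the region is exactly its start measure. ∎

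## Appendix B. Proof of the near-optimality theorem

**Lemma B.1 (Bounds on the effective dimension).** *The three bounds following Definition 3.1 hold.*

*Proof.* Over an affine subspace, the supremum in (3) is $t^2$ times the squared norm of the projection of $\xi$. This gives the first bound.

For the second, rescale so that $t=1$, and put

$$
M_r=\sup_{y\in S,\ |y-a|\le r}\xi\cdot(y-a).
$$

The set in this supremum is covered by $e^{\kappa i}$ balls of radius $2^{-i}r$. Dudley's entropy bound gives $\mathbb EM_r\le Cr\sqrt\kappa$. Since $M_r$ is $r$-Lipschitz in $\xi$, Gaussian concentration gives $\mathbb EM_r^4\le Cr^4\kappa^2$ (Vershynin, 2018, Chapters 5 and 8).

With $r_i=2^i\sqrt\kappa$, the supremum in (3) is at most

$$
2M_{r_0}+\sum_{i\ge1}(2M_{r_i}-r_{i-1}^2)_+.
$$

Because $(u-v)_+\le u^4/v^3$, the $i$-th summand has expectation at most $C\kappa4^{-i}$. This proves the second bound. The third is a special case. ∎

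From now on, $S=\operatorname{supp}\mathbb P\cup\operatorname{supp}\mathbb Q$ and $k\ge k(S)$. The denoising map below is the Q-aggregation estimator (Dai et al., 2012). What we need from it is a bound on its speed along Gaussian rays.

**Lemma B.2 (A denoiser which moves slowly).** *There is a $2$-Lipschitz map $F:\mathbb R^D\to\mathbb R^D$ which fixes $S$ pointwise and has the following property. For $a\in S$, set*

$$
e_a(t)=\big(\mathbb E|\nabla F(a+t\xi)\,\xi|^2\big)^{1/2}.
$$

*Then every nonincreasing $\omega\ge0$ satisfies*

$$
\int_0^\infty\omega(t)e_a(t)\,dt\le3\sqrt k\int_0^\infty\omega(t)\,dt. \tag{11}
$$

*Proof.* For a probability measure $\rho$ on $S$ with mean $\bar\rho$, consider

$$
\int|x-y|^2d\rho(y)+|x-\bar\rho|^2=\int|y|^2d\rho(y)+|\bar\rho-2x|^2-2|x|^2. \tag{12}
$$

Let $F(x)$ be the mean of a minimizer. The function $H(v)=\min\{\int|y|^2d\rho:\bar\rho=v\}$, taken to be infinite outside the convex hull of $S$, is convex and lower semicontinuous. Hence $F(x)$ is unique and equals the proximal map of $H/2$ at $2x$. Proximal maps are firmly nonexpansive (Moreau, 1965), which here means

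$$
|F(x)-F(x')|^2\le2\big(F(x)-F(x')\big)\cdot(x-x'). \tag{13}
$$

In particular, $F$ is $2$-Lipschitz. For $a\in S$, the left side of (12) vanishes at $x=a$ and $\rho=\delta_a$, so $F(a)=a$.

Now let $x=a+T\xi$, and compare a minimizer $\rho$ with $\delta_a$. This gives

$$
\int|y-a|^2d\rho\le4T\xi\cdot(F(x)-a).
$$

Therefore

$$
4T\xi\cdot(F(x)-a)\le\int\big(8T\xi\cdot(y-a)-|y-a|^2\big)\,d\rho(y).
$$

By (3) with $t=4T$, we obtain $\mathbb E\,\xi\cdot(F(a+T\xi)-a)\le4kT$.

The curve $f(t)=F(a+t\xi)$ satisfies $|f'|^2\le2f'\cdot\xi$ by (13). Moreover, $f'(t)=\nabla F(a+t\xi)\xi$ for almost every $(t,\xi)$, by Rademacher's theorem. Integrating yields $\int_0^Te_a^2\,dt\le8kT$, and hence $\int_0^Te_a\,dt\le3\sqrt k\,T$. Finally, a nonincreasing $\omega$ is a mixture of indicators of intervals $(0,T)$, which gives (11). ∎

Let $c'$ be the right derivative of $c$. For a vector field $\mathbf V=(V_x,V_z)$, define the seminorm

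$$
\|\mathbf V\|_c=\int_{\mathbb R^{D+1}}c'\big(\sqrt k\,|z|\big)\Big(|\nabla F(x)V_x|+\sqrt k\,|V_z|\Big)\,d\tilde x.
$$

**Lemma B.3 (From lines to fields).** *The EFM plan satisfies $\mathbb E\,c(d(X,Y))\le\|\mathbf E\|_c$.*

*Proof.* By (9), almost every trajectory spends zero time where $F$ is not differentiable. Along such a trajectory, define

$$
A(\tau)=\int_0^\tau\big(|\nabla F\,E_x|+\sqrt k\,|E_z|\big)\,d\tau'.
$$

This is the length of the curve $F(x(\cdot))$ plus $\sqrt k$ times the variation of $z$.

Since $F(X)=X$ and $F(Y)=Y$, the final value of $A$ is at least $|X-Y|+\sqrt kL\ge d(X,Y)$. Since the trajectory starts at $z=0$, we also have $A(\tau)\ge\sqrt k|z(\tau)|$. As $c'$ is nonincreasing,

$$
c\big(d(X,Y)\big)\le\int c'(A)\,dA\le\int c'\big(\sqrt k\,|z|\big)\,dA.
$$

Take expectations, using Corollary A.3 and (9). ∎

**Lemma B.4 (One dipole).** *Let $a,b\in S$, $\tilde a=(a,0)$, $\tilde b=(b,L)$ and $d=|\tilde a-\tilde b|$. Then*

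$$
\|\mathbf E_{\tilde a}-\mathbf E_{\tilde b}\|_c\le Cc^*(\sqrt k\,d).
$$

*Proof.* Put $w(t)=c(\sqrt kt)/(\sqrt kt)$, a nonincreasing function. For every bounded integrable $p\ge0$ and every $z_0\in\mathbb R$,

$$
\int_{\mathbb R}c'\big(\sqrt k\,|z_0+t\zeta|\big)p(\zeta)\,d\zeta\le\big(2\|p\|_\infty+\|p\|_1\big)w(t). \tag{14}
$$

Indeed, on $|z_0+t\zeta|\le t$ the factor $c'$ has integral $2w(t)$. Elsewhere it is at most $c'(\sqrt kt)\le w(t)$.

Let $\mathbf G_t^a$ be the integrand in (1), and define $\mathbf G_t^b$ likewise. Substitute $\tilde x=\tilde a+t(\xi,\zeta)$, where $\xi\in\mathbb R^D$ and $\zeta\in\mathbb R$ are independent standard Gaussians. By (14),

$$
\|\mathbf G_t^a\|_c=\mathbb E\Big[c'(\sqrt k\,t|\zeta|)\big(|\nabla F(a+t\xi)\xi|+\sqrt k|\zeta|\big)\Big]\le Cw(t)\big(e_a(t)+\sqrt k\big).
$$

The same estimate holds for $b$, using $z_0=L$. We apply these estimates when $t\le d$.

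For $t>d$, we use the cancellation between the two charges. Let $v=(\tilde b-\tilde a)/t$, so that $|v|\le1$, and set

$$
\Lambda=\frac{g_t(\tilde x-\tilde b)}{g_t(\tilde x-\tilde a)}=\exp\Big(v\cdot(\xi,\zeta)-\frac{|v|^2}{2}\Big).
$$

Then

$$
\mathbf G_t^a-\mathbf G_t^b=(1-\Lambda)\mathbf G_t^a+v\,g_t(\tilde x-\tilde b). \tag{15}
$$

Let $\chi$ be the coordinate of $\xi$ along $b-a$, or along any unit vector if $a=b$. We have

$$
|1-\Lambda|\le|v|\,e^{2|\chi|+2|\zeta|}.
$$

Apply Cauchy–Schwarz in $\xi$, and then (14) with $p(\zeta)=(1+|\zeta|)e^{2|\zeta|}g_1(\zeta)$. The seminorm of the first term in (15) is at most $C(d/t)w(t)(e_a(t)+\sqrt k)$. Since $F$ is $2$-Lipschitz, (14) bounds the seminorm of the second term by $C\sqrt k(d/t)w(t)$.

Integrating over $t$ and using (11), we conclude that

$$
\begin{aligned}
\|\mathbf E_{\tilde a}-\mathbf E_{\tilde b}\|_c
&\le C\int_0^\infty\min(1,d/t)\,w(t)\big(e_a(t)+e_b(t)+\sqrt k\big)\,dt\\
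&\le C\sqrt k\int_0^\infty\min(1,d/t)\,w(t)\,dt=Cc^*(\sqrt k\,d).\qquad\blacksquare
\end{aligned}
$$

**Proof of Theorem 3.2.** By Lemma B.3, formula (2) and the triangle inequality,

$$
\mathbb E\,c(d(X,Y))\le\|\mathbf E\|_c\le\int\|\mathbf E_{(a,0)}-\mathbf E_{(b,L)}\|_c\,d\pi(a,b).
$$

Lemma B.4 finishes the proof. ∎

**Proof of Corollary 3.4.** For $c(s)=s^\alpha$, we have $c^*(r)=r^\alpha/(\alpha(1-\alpha))$. This gives (6).

For $c(s)=\min(s,M)$, the function $c^*$ is concave, and $c^*(r)=r(2+\log(M/r))$ when $r\le M$. By Jensen's inequality, for $M\ge\sqrt kW$,

$$
\mathbb E\min(d(X,Y),M)\le C\sqrt k\,W\Big(2+\log\frac M{\sqrt k\,W}\Big).
$$

Taking $M=\max(R,\sqrt kW)$ gives (7). Taking $M=u\sqrt kW$ gives (8).

In the examples of Theorem 3.3, we may take $L\le1$. Then $1\le W\le2$ and $\mathrm{OT}_\alpha\le2^\alpha$. For large $R$, inequality (5) gives

$$
\mathbb E|X-Y|^\alpha\ge c_0\int_0^{c_0R}\alpha r^{\alpha-1}\min\big(1,\sqrt k/r\big)\,dr.
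$$

As $R\to\infty$, the right side tends to $c_0k^{\alpha/2}/(1-\alpha)$ if $\alpha<1$, and diverges otherwise. For $\alpha=1$, it is at least $c_0\sqrt k\log(c_0R/\sqrt k)$. ∎

**Remark B.5.** Since $\mathbb P\le2(\mathbb P-\beta_0)$, the line followed by the forward-only sampler has law at most $2\mathfrak m_{\{0<z<L\}}$. Its endpoint may lie outside $S$. We therefore take $F$ to be the identity, which satisfies Lemma B.2 with $k=D$. The proof above then gives (4) for this sampler, with twice the constant.

## Appendix C. Proof of the lower bound

We place parallel dipoles on a Cantor set. At every scale, some lines join the two halves of a cluster. We also attach labels to the two halves. The labels are far apart geometrically, but the field at that scale can hardly distinguish them.

### C.1. The distributions

The labels come from moment matching, a standard method for statistical lower bounds (see, for example, Cai & Low, 2011).

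**Lemma C.1 (Distant but indistinguishable labels).** *For every $N\ge1$, there are probability measures $\lambda_+,\lambda_-$ with disjoint supports in $\{-1,1\}^N$ such that distinct points of the union of their supports are at least $\sqrt N$ apart, and*

$$
\|(\lambda_+-\lambda_-)*g_t\|_1\le C/t\qquad\text{for all }t>0. \tag{16}
$$

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the cube. Greedy selection therefore gives at least $e^{N/8}$ points with mutual Euclidean distances at least $\sqrt N$.

On the cube, polynomials of degree at most $N/100$ form a space of dimension at most $(100e)^{N/100}<e^{N/8}$. Hence some nonzero signed measure on the selected points annihilates all of them. It has total mass zero, so we can normalize it as $\lambda=\lambda_+-\lambda_-$.

By Cauchy–Schwarz and the vanishing moments,

$$
\|\lambda*g_t\|_1^2\le\int\frac{(\lambda*g_t)^2}{g_t}=\iint e^{x\cdot x'/t^2}\,d\lambda(x)\,d\lambda(x')\le4\sum_{i>N/100}\frac{(N/t^2)^i}{i!}\le4\sum_{i\ge1}\Big(\frac{100e}{t^2}\Big)^i.
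$$

This proves (16) when $t^2\ge200e$. For smaller $t$, use the trivial bound $2$. ∎

Set $N=k-1$ and $m=D-k$. Write data points as $(s,\ell,w)\in\mathbb R\times\mathbb R^N\times\mathbb R^m$. The absolute constants $A\ge12$ and $\delta\in(0,1)$ will be chosen below.

Let $(b_i,Z_i)$, $i=1,\dots,J$, be independent pairs. The sign $b_i$ is uniform, and the label $Z_i$ has conditional law $\lambda_{b_i}$. Define

$$
\mathbb P=\operatorname{Law}\Big(\sum_{i=1}^JA^i\,(b_i,\delta Z_i,0)\Big).
$$

Let $\mathbb Q$ be the translate of $\mathbb P$ by $(1,0,0)$, and let $0<L\le\delta$.

Suppose that two charges have different signs $b_j$. Their labels then differ at level $j$. Let $i\ge j$ be the highest level at which the labels differ. The distance between the charges is at least

$$
\delta A^i\sqrt N\Big(1-\frac2{A-1}\Big)\ge\tfrac12\delta A^j\sqrt N=:r_j. \tag{17}
$$

We will prove that, for every $j\le J$,

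$$
\Pr\big(X\text{ and }Y\text{ have different signs }b_j\big)\ge A^{-j}/40. \tag{18}
$$

This implies Theorem 3.3. Indeed, $R\le Cr_J$, and $R\to\infty$ as $J\to\infty$. For $\sqrt k\le r\le r_J$, apply (17) and (18) with the smallest $j$ such that $r_j\ge r$.

### C.2. Flux in a half-plane

Fix $j$ and divide all lengths by $A^j$. This leaves fluxes unchanged. The translation now has length $\varepsilon=A^{-j}\le1/A$, and $L\le\delta\varepsilon$.

Let $u_t(s,\ell,z)$ be the convolution of the signed charge with $g_t$ in the variables $(s,\ell,z)$. By (1),

$$
\varphi=\int_0^\infty t\,u_t\,g_t(w)\,dt,\qquad E_s=-\int_0^\infty t\,\partial_su_t\,g_t(w)\,dt,\qquad E_w=w\int_0^\infty u_t\,g_t(w)\,\frac{dt}t.
$$

Put $\sigma=|w|/\sqrt m$. Let $\theta=\sqrt m/|G|$, where $G\sim\mathcal N(0,I_m)$, and define

$$
U=\mathbb E\,u_{\theta\sigma},\qquad \Phi=\mathbb E\,\theta^2u_{\theta\sigma},\qquad V=-\sigma\,\partial_s\Phi. \tag{19}
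$$

Integrating over the spheres $|w|=\text{const}$ and substituting $t=\theta\sigma$ gives two facts.

- The potential $\varphi$ has the same sign as $\Phi$.
- Over a curve in the $(s,\sigma)$ half-plane with unit normal $(n_s,n_\sigma)$, the flux density is $Vn_s+Un_\sigma$ with respect to arclength and $d\ell\,dz$.

By rotational symmetry in $w$, the integration over spheres causes no cancellation. The second fact therefore applies to absolute flux as well.

As $m\to\infty$, we have $\theta\to1$ in probability, and every fixed positive or negative moment of $\theta$ is eventually bounded. This is the mechanism by which Poisson flows approach diffusion models (Xu et al., 2023).

Call the charges with a given value of $(b_{j+1},\dots,b_J)$ a *group*. Each group has $\mathbb P$-mass $p=2^{j-J}$. The centers $\sum_{i>j}A^{i-j}b_i$ of different groups are at least $A$ apart. When considering one group, we shift $s$ so that its center is $0$. Its charges then have $s$-coordinates within $3/A$ of $-1$ or $1$, according to the sign $b_j$.

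Below, $\|\cdot\|$ is the $L^1(d\ell\,dz)$ norm at fixed $s$. Define

$$
q(s,\sigma)=\tfrac12\big(g_\sigma(s-1)+g_\sigma(s+1)\big).
$$

**Lemma C.2 (Three flux estimates).** *Fix $\sigma_0,\eta>0$ and a compact set $T\subset\mathbb R\times(0,\infty)$. If $A$ and $m$ are large enough and $\delta$ is small enough, independently of $N,j,J$, then the following hold.*

*(a) For each group, the absolute flux through the three walls $s\in\{-2,0,2\}$, $\sigma\le\sigma_0$, is at most $Cp\varepsilon\sigma_0$.*

*(b) The absolute flux through the part of $\{\sigma=\sigma_0\}$ where $U\Phi\le0$ is at most $\eta\varepsilon$.*

*(c) For each group and each $(s,\sigma)\in T$, there is a probability density $n(\ell,z)$ such that*

$$
\|U-p\varepsilon\,\partial_sq\;n\|+\|V+p\varepsilon\,\partial_\sigma q\;n\|\le\eta p\varepsilon.
$$

*Proof.* Pair each source charge with its translate, which is at distance at most $2\varepsilon$. Write the difference of their Gaussians as the integral of a directional derivative. A pair of unit mass then contributes at most

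$$
C\varepsilon t^{-2}\exp\big(-\Delta^2/(4t^2)\big) \tag{20}
$$

to $\|u_t\|+t\|\partial_su_t\|$. Here $\Delta$ is the distance from $s$ to the interval between the $s$-coordinates of the pair. Summing over the separated groups gives, for all $s$ and $t$,

$$
\|u_t\|+t\|\partial_su_t\|\le Cp\varepsilon\,t^{-2}(1+t). \tag{21}
$$

(a) On a wall, every pair has $\Delta\ge3/4$. The bound (21) therefore gains a factor $e^{-1/(Ct^2)}$, and so $t\|\partial_su_t\|\le Cp\varepsilon$. Hence

$$
\int_0^{\sigma_0}\|V\|\,d\sigma\le\mathbb E\int_0^{\theta\sigma_0}t\|\partial_su_t\|\,dt\le Cp\varepsilon\sigma_0.
$$

(b) Where $U\Phi\le0$, we have $|U|\le|U-\Phi|$. The full $L^1$ norm of $u_t$ is at most $2\varepsilon/t$. The flux in question is thus at most

$$
\frac{2\varepsilon}{\sigma_0}\,\mathbb E\frac{|1-\theta^2|}{\theta},
$$

and the expectation tends to zero as $m\to\infty$.

(c) First let $(s,t)$ range over a fixed compact subset of $\mathbb R\times(0,\infty)$. By (20), the other groups contribute $o(1)p\varepsilon$ as $A\to\infty$.

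Within the chosen group, condition on all the signs $b$. The contribution to $u_t$, per unit mass, is

$$
\big[g_t(s-s_b)g_t(z)-g_t(s-s_b-\varepsilon)g_t(z-L)\big]\,h_{b,t}(\ell).
$$

Here $|s_b-b_j|\le2/A$, and $h_{b,t}$ is the conditional law of $\delta\sum_iA^{i-j}Z_i$ convolved with $g_t$.

The bracket equals $\varepsilon g_t'(s-b_j)g_t(z)$, up to an error $O(\varepsilon(A^{-1}+\delta))$ in $L^1(dz)$. The same holds after one derivative in $s$.

Next, replace $\lambda_{b_i}$ by $\lambda_+$ for each $i\le j$ in turn. By (16), this changes $h_{b,t}$ in $L^1$ by at most

$$
\sum_{i\le j}C\delta A^{i-j}/t\le C\delta/t.
$$

The resulting density does not depend on $b_1,\dots,b_j$. Let $n_t$ be its product with $g_t(z)$. Averaging over the signs gives

$$
\|u_t-p\varepsilon\,\partial_sq(s,t)\,n_t\|+\|\partial_su_t-p\varepsilon\,\partial_s^2q(s,t)\,n_t\|=o(1)p\varepsilon
$$

as $A\to\infty$ and $\delta\to0$, uniformly in $N,j,J$.

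Insert this estimate into (19) for $\theta\in[\frac12,2]$. By (21) and the moment bounds, the other values of $\theta$ contribute $o(1)p\varepsilon$ as $m\to\infty$. With the same error, we may replace the scalar factors $\partial_sq(s,\theta\sigma)$ and $\theta^2\partial_s^2q(s,\theta\sigma)$ by their values at $\theta=1$. Since $\partial_\sigma q=\sigma\partial_s^2q$, this proves (c) with $n=\mathbb E\,n_{\theta\sigma}$. ∎

### C.3. Lines which join the two halves

**Proof of (18).** By Corollary A.3, formula (10) counts the expected crossings of the EFM trajectory. Its intermediate visits to the plates have the absolutely continuous laws $\beta_0^-$ and $\beta_L^+$. They almost surely avoid the charges and the surfaces used below. In particular, $\varphi$ decreases along the whole trajectory.

*Step 1: a tube.* The derivative $\partial_sq$ has the sign of $\tanh(s/\sigma^2)-s$. Thus $q$ decreases strictly with $|s|$ in the region

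$$
O=\{(s,\sigma):|s|>1\text{ or }\sigma>1\}.
$$

On the boundary of $O$ in the open half-plane, $q\ge1/(2\sqrt{2\pi})>1/10$. Also, $q(0,\sigma)$ has negative derivative for $\sigma>1$ and tends to zero. It follows that, for small $\sigma_0$,

$$
T=\big\{(s,\sigma)\in O:\ \sigma\ge\sigma_0,\ \tfrac1{20}\le q\le\tfrac1{10}\big\}
$$

is a compact arch. Its boundary consists of two smooth level curves of $q$ and two feet on $\sigma=\sigma_0$. The left foot lies in $-2<s<-1$, and the right foot in $1<s<2$.

Fix an absolute $\sigma_0$ so small that this description holds and that, by Lemma C.2(a), the walls of all $1/p$ groups together have absolute flux at most $\varepsilon/100$.

*Step 2: passages through the tube.* The planar field $(-\partial_\sigma q,\partial_sq)$ is tangent to the sides of $T$. It enters through the left foot with flux $\frac1{10}-\frac1{20}=\frac1{20}$.

By Lemma C.2(c), the actual flux entering the left foot is at least $p\varepsilon(\frac1{20}-C\eta)$. The flux leaving through the sides or the left foot is at most $C\eta p\varepsilon$. Every entry is followed by an exit, because the trajectory ends at $\sigma=0$. Summing over the groups, the expected number of passages from a left foot to the corresponding right foot is at least $\varepsilon(\frac1{20}-C\eta)$.

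*Step 3: one passage per trajectory.* Call a crossing of $\sigma=\sigma_0$ *regular* if it is upward with $\varphi>0$ or downward with $\varphi<0$. By Lemma C.2(b), the expected number of irregular crossings is at most $\eta\varepsilon$.

If the entry and exit of a passage are both regular, the potential changes from positive to negative during it. A trajectory can therefore have at most one such passage. Consequently, with probability at least

$$
\varepsilon\Big(\frac1{20}-\frac1{100}-C\eta\Big),
$$

the trajectory has such a passage, has no irregular crossing, and meets no wall. Choose an absolute $\eta$ for which this is at least $\varepsilon/40$. Then choose $A$, $\delta$ and $m_0$ from Lemma C.2.

*Step 4: the endpoints.* Consider a trajectory in this event. Before its passage, $\varphi>0$, so it makes no downward crossing of $\sigma=\sigma_0$. It has therefore stayed below that level since its start. As it meets no wall, it started in $-2<s<0$, at a charge with $b_j=-1$.

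After the passage, $\varphi<0$, so it makes no upward crossing. By the same reasoning, it ends in $0<s<2$, at a charge with $b_j=1$.

Since $\varepsilon=A^{-j}$, this proves (18), and with it Theorem 3.3. ∎
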